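\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Bilinear port-Hamiltonian systems and balanced truncation with an a priori error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilinear port-Hamiltonian systems are bilinear systems with a quadratic output, but balanced truncation for the latter class does not preserve their structure. We show that the missing information lies in the skew-symmetric part of the output matrices, which does not affect the output and is usually discarded. We include it in the observability Gramian and assume the usual stability condition on the generalized Lyapunov operator. If the resulting singular values satisfy $\sigma_r>\sigma_{r+1}>0$ and $\tau_r=\sum_{i>r}\sigma_i$, then one Riccati inequality of size $r$ yields a stable bilinear port-Hamiltonian model of order $2r$. Its $L^2$ output error is at most $5\tau_r$ times an explicit function of the input energy. With shifted Gramians, the error is at most $10\tau_r\norm{u}_{L^2}$ for all inputs below an amplitude set by the shift. Two examples show the limits of such a result. For systems with $2r$ inputs, fewer than $2r$ states cannot guarantee a bound linear in $\tau_r$. If the skew-symmetric part is dropped, no order depending only on $r$ can guarantee a bound by any positive power of $\tau_r$, even for a single input.
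\end{abstract}

\noindent\textbf{Key words.} Model order reduction, balanced truncation, port-Hamiltonian systems, bilinear systems, quadratic outputs, error bounds

\noindent\textbf{MSC codes.} 93A15, 93B11, 93C10, 93D25

\section{Introduction}
We consider bilinear port-Hamiltonian (BPH) systems, given in state-space form by
\begin{subequations}\label{eq:BPH}
\begin{align}
\dot x(t)&=Ax(t)+\sum_{k=1}^m\bigl(b_k+N_kx(t)\bigr)u_k(t),\qquad x(0)=0,\label{eq:state}\\
y_k(t)&=\bigl(b_k+N_kx(t)\bigr)^THx(t),\qquad k=1,\dots,m,
\end{align}
\end{subequations}
where $A=(J-R)H$ and $J,R,H,N_k\in\R^{n\times n}$ with $J=-J^T$, $R\ge0$, $H\ge0$; see, e.g., \cite{MU23}. We write $B=[b_1,\dots,b_m]\in\R^{n\times m}$. These systems obey the power balance
\begin{equation}\label{eq:balance}
\frac{d}{dt}\,\frac12x^THx=u^Ty-x^THRHx\le u^Ty,
\end{equation}
so they are passive. A reduced model of the form \eqref{eq:BPH} cannot generate energy either, whatever it is connected to and however large its inputs become. We therefore seek a BPH system of small order, together with a bound on its output error that is known before the model is built.

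With $C=B^TH$, whose rows we denote by $c_k^T$, and with
\begin{equation}\label{eq:G}
G_k:=N_k^TH=M_k+K_k,\qquad M_k=M_k^T,\quad K_k=-K_k^T,
\end{equation}
the output reads
\begin{equation}\label{eq:BQO}
y_k=c_k^Tx+x^TM_kx.
\end{equation}
Hence \eqref{eq:BPH} is a bilinear quadratic output (BQO) system. This is one of the motivations of Fa{\ss}bender, Gugercin, and Peters \cite{FGP}, who develop balanced truncation (BT) for BQO systems. They observe that a BQO system has several dual systems, and they derive observability Gramians $Q^S$, $Q^A$, and $Q^M$ from them. Their reduced models are in general not port-Hamiltonian, and no error bound is given. The subsequent work \cite{FGP2} bounds the output error by an $\mathcal H_2$ distance, which is evaluated once the reduced model is available.

For bilinear systems with linear output, error bounds for BT appear in \cite{BH19,Red21}. A bound by the sum of the neglected singular values is proved in \cite{Red18} for bounded inputs and a different reachability Gramian. Linear systems with quadratic output are treated in \cite{BGP22}. None of these methods preserves passivity. For linear systems, passivity-preserving methods with error bounds are developed in \cite{BMS22,BU22,GO13}. For nonlinear port-Hamiltonian systems, the bound in \cite{CBG16} involves projection residuals along the full trajectory, while the balancing in \cite{SS23} needs generalized Gramians that are compatible with the Hamiltonian. We are not aware of a published method for general BPH systems that preserves the structure and has an error bound in terms of the neglected singular values alone.

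In this paper, we give such a method. It rests on a further freedom in the choice of the dual system. The matrices $K_k$ in \eqref{eq:G} drop out of \eqref{eq:BQO}, and accordingly they do not enter the Gramians of \cite{FGP}. We keep them, which adds the term $\sum_kK_k^TPK_k$ to the observability equation. Let $\sigma_1\ge\dots\ge\sigma_n$ be the resulting singular values and $\tau_r=\sum_{i>r}\sigma_i$. Under the stability condition \eqref{eq:stab}, we prove the following.
\begin{itemize}
\item If $\sigma_r>\sigma_{r+1}>0$, Algorithm~\ref{alg} returns a stable BPH system of order $2r$ whose output $\tilde y$ satisfies, for every $u\in L^2$,
\[
\norm{y-\tilde y}_{L^2}\le5\tau_r\sqrt{(e^E-1)(2e^E-1)},\qquad E=\norm{u}_{L^2}^2 .
\]
If the Gramians are shifted by $\beta>0$, then also $\norm{y-\tilde y}_{L^2}\le10\tau_r\norm{u}_{L^2}$ whenever $\norm{u(t)}^2\le\beta/2$. A BPH system of order $r$ satisfies the same bounds with $14\sqrt{\tau_0\tau_r}$ in place of $5\tau_r$ (Theorem~\ref{thm:main}). The constants do not depend on $n$, $m$, or the system matrices.
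\item For systems with $2r$ inputs, the square root cannot be avoided at any order below $2r$ (Theorem~\ref{thm:2r}).
\item The matrices $K_k$ cannot be omitted. For small $\eta>0$, there are single-input BPH systems for which the Gramians of \cite{FGP} give $\tau_3\le\eta$, while a stable BPH model with $L^2$ gain error $\eta$ for $|u|\le1/2$ needs at least $c\log(1/\eta)/\log\log(1/\eta)$ states (Theorem~\ref{thm:skew}).
\end{itemize}

Several known devices enter the proofs. The storage function built from the sum and the difference of two states is used for linear systems in \cite{SR04} and for bilinear systems in \cite{Red18}, where the shift also appears. The completion of squares that produces the factor $e^E$ goes back to \cite{Red21}. Restoring the passivity of a linear model by a small perturbation, such as a feedthrough, is common practice; see \cite{GS21}. The new step is that, once the $K_k$ are retained, the same projection reduces both the nonlinear system and a passive linear system with $m(n+1)$ ports. The port-Hamiltonian structure can be repaired on the linear side and then carried back.

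Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:gram} introduces the Gramians and the associated linear system. Section~\ref{sec:err} bounds the error of the unstructured truncation. Section~\ref{sec:main} contains the algorithm and the main theorem, and Section~\ref{sec:ex} contains the two lower bounds.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $e_j$ for the unit vectors, and $L^2$ for $L^2(0,\infty)$. Inequalities between symmetric matrices refer to definiteness. A matrix is stable if its eigenvalues lie in the open left half-plane $\C_-$, and a system is stable if its matrix $A$ is. A stable BPH system has $H>0$, because $A=(J-R)H$ is invertible. Conversely, if $H>0$ and $A^TH+HA\le0$, then $AH^{-1}=J-R$ with $J=-J^T$ and $R\ge0$.

For $u\in L^2$ with $E=\norm u_{L^2}^2$ and for $\beta>0$, we set
\[
\Gamma_0(u)=\sqrt{(e^E-1)(2e^E-1)},\qquad
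\Gamma_\beta(u)=\begin{cases}\min\{\Gamma_0(u),2\norm u_{L^2}\}&\text{if }\norm u_{L^\infty}^2\le\beta/2,\\ \Gamma_0(u)&\text{otherwise.}\end{cases}
\]
Note that $\Gamma_0(u)=(1+O(E))\norm u_{L^2}$ as $E\to0$. We need two classical results on linear systems.

\begin{theorem}[{\cite[Chapter 7]{ZDG}}]\label{thm:lin}
Let $A$ be stable and let $\Sigma=\diag(\sigma_1,\dots,\sigma_n)>0$, with nonincreasing entries, satisfy $A\Sigma+\Sigma A^T+\bB\bB^T\le0$ and $A^T\Sigma+\Sigma A+\bC^T\bC\le0$. Let $\bG(s)=\bC(sI-A)^{-1}\bB$, and let $\bG_r$ be the transfer function obtained by keeping the first $r$ states. If $\sigma_r>\sigma_{r+1}$, then the leading $r\times r$ block of $A$ is stable, and
\[
\norm{\bG-\bG_r}_{\mathcal H_\infty}\le2\sum_{i>r}\sigma_i,\qquad\norm{\bG_r}_{\mathcal H_\infty}\le2\sum_{i\le r}\sigma_i .
\]
\end{theorem}
The usual statement has Lyapunov equations. The inequalities reduce to it by appending columns to $\bB$ and rows to $\bC$.

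\begin{theorem}[Strict KYP lemma \cite{Ran96}]\label{thm:kyp}
Let $A$ be stable, $\varepsilon>0$, and $\bG(s)=\bC(sI-A)^{-1}\bB$. If $\bG(s)+\bG(s)^*+2\varepsilon I>0$ on the imaginary axis, then there is a symmetric $X$ with
\[
(\bC-\bB^TX)^T(\bC-\bB^TX)<-2\varepsilon(A^TX+XA).
\]
\end{theorem}

\section{Reachability and Observability Gramians}\label{sec:gram}
Fix a shift $\beta\ge0$. We assume that
\begin{equation}\label{eq:stab}
X\mapsto AX+XA^T+\beta X+\sum_{k=1}^mN_kXN_k^T\quad\text{has its spectrum in }\C_- .
\end{equation}
Then $A$ is stable, and the generalized Lyapunov equations below have unique solutions, which are positive semidefinite \cite{Damm08}. For $\beta=0$, condition \eqref{eq:stab} follows from the assumptions in \cite[Section 4]{FGP}. For any stable $A$ and small $\beta$, it can be enforced by replacing $(b_k,N_k)$ with $(\gamma b_k,\gamma N_k)$ for small $\gamma>0$. This rescales $u$ and $y$ and retains the form \eqref{eq:BPH}.

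\subsection{Choice of the dual system}
In \cite[Section 3.2]{FGP}, a BQO system is written as $\dot x=\mathcal Ax+\mathcal Bu$, $y=\mathcal Cx$, with coefficients depending on $x$ and $u$. Different dual systems arise there from distributing the bilinear term between $\mathcal A$ and $\mathcal B$. The output equation admits a similar choice. The $k$th row of $\mathcal C$ may be taken as $c_k^T+x^TG$ for any $G$ with symmetric part $M_k$, and the observability equation then contains the term $G^TPG$. The choice in \cite{FGP} is $G=M_k$. We take the mean of the two Gramians that belong to $G=G_k$ and $G=G_k^T$. Since
\begin{equation}\label{eq:mean}
\tfrac12\bigl(G_k^TPG_k+G_kPG_k^T\bigr)=M_kPM_k+K_k^TPK_k,
\end{equation}
this leads to the following definition.

\begin{definition}\label{def:gram}
The Gramians $P$ and $Q$ of the BPH system \eqref{eq:BPH} are the solutions of
\begin{align}
AP+PA^T+\beta P+\sum_{k=1}^mN_kPN_k^T+BB^T&=0,\label{eq:P}\\
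A^TQ+QA+\beta Q+\sum_{k=1}^m\bigl(N_k^TQN_k+M_kPM_k+K_k^TPK_k\bigr)+C^TC&=0.\label{eq:Q}
\end{align}
The singular values $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $PQ$, and $\tau_r=\sum_{i>r}\sigma_i$.
\end{definition}

We write $Q^S$, $\sigma_i^S$, and $\tau_r^S$ for the corresponding quantities without the terms $K_k^TPK_k$. For $\beta=0$, the pair $(P,Q^S)$ is the standard pair of \cite{FGP}. We have $Q\ge Q^S$, with equality if all $N_k^TH$ are symmetric.

\subsection{Balanced form}\label{sec:bal}
We may assume that $P,Q>0$. Indeed, as in \cite[Theorem 3.1]{BD11}, the range of $P$ contains the $b_k$ and is invariant under $A$ and the $N_k$. Restricting the dynamics and the forms $H$ and $Q$ to it gives a BPH system with $P>0$. Equations \eqref{eq:mean} and \eqref{eq:Q} then show that $\ker Q$ is invariant under $A$ and the $N_k$, and that it is annihilated by $C$, $G_k$, and $G_k^T$. Split the state space into the $H$-orthogonal complement of $\ker Q$ and $\ker Q$ itself. Then $H$ is block diagonal, and $A$ and the $N_k$ are block lower triangular. The leading blocks form a stable BPH system whose Gramians are the leading blocks of $P$ and $Q$. Neither step changes the output or the nonzero singular values. Disregarding $H$, the same two steps apply to any BQO system and the pair $(P,Q^S)$.

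The form \eqref{eq:BPH} and Definition~\ref{def:gram} are compatible with linear changes of coordinates. So we may also assume that
\[
P=Q=\Sigma=\diag(\sigma_1,\dots,\sigma_n)>0 .
\]
The leading blocks of order $r$ are denoted by $\hat A,\hat b_k,\hat c_k,\hat N_k,\hat G_k$, and $\Sigma_1$. They define the \emph{unstructured truncation}
\begin{equation}\label{eq:trunc}
\dot{\hat x}=\hat A\hat x+\sum_{k=1}^m(\hat b_k+\hat N_k\hat x)u_k,\qquad\hat x(0)=0,\qquad\hat y_k=\hat c_k^T\hat x+\hat x^T\hat G_k\hat x .
\end{equation}

\subsection{The associated linear system}
We regard each product $u_kx_i$ as a separate input. Define
\begin{align*}
\bB&=[\bB_1,\dots,\bB_m],&\bB_k&=[b_k,\;N_k\Sigma^{1/2}],\\
\bC&=[\bC_1^T,\dots,\bC_m^T]^T,&\bC_k^T&=[c_k,\;G_k^T\Sigma^{1/2}].
\end{align*}
Then $\bC=\bB^TH$, so $(A,\bB,\bC)$ is a linear port-Hamiltonian system with $m(n+1)$ ports. This would fail with $M_k$ in place of $G_k$.

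Define $\hat\bB$ and $\hat\bC$ by the same formulas from $\hat b_k,\hat c_k,\hat N_k,\hat G_k,\Sigma_1$. They have $m(r+1)$ ports. With
\begin{equation}\label{eq:xi}
\xi=\begin{bmatrix}1\\ \Sigma_1^{-1/2}\hat x\end{bmatrix},\qquad w=u\otimes\xi,
\end{equation}
the truncation \eqref{eq:trunc} becomes
\begin{equation}\label{eq:port}
\dot{\hat x}=\hat A\hat x+\hat\bB w,\qquad\hat y=(I_m\otimes\xi^T)\hat\bC\hat x .
\end{equation}

\section{Error of the unstructured truncation}\label{sec:err}
This section does not use the port-Hamiltonian structure. It applies to any BQO system \eqref{eq:state}, \eqref{eq:BQO}, with any number of outputs, and any diagonal $\Sigma>0$ such that
\begin{subequations}\label{eq:ineq}
\begin{align}
A\Sigma+\Sigma A^T+\beta\Sigma+\sum_kN_k\Sigma N_k^T+BB^T&\le0,\label{eq:ineqP}\\
A^T\Sigma+\Sigma A+\beta\Sigma+\sum_kN_k^T\Sigma N_k+\sum_kM_k\Sigma M_k+C^TC&\le0.\label{eq:ineqQ}
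\end{align}
\end{subequations}
For every square matrix $X$ with leading block $X_{11}$, the leading block of $X\Sigma X^T$ dominates $X_{11}\Sigma_1X_{11}^T$. Hence every truncation satisfies \eqref{eq:ineq} as well. We abbreviate
\[
A_u=A+\sum_ku_kN_k,\qquad\psi(x)=\norm{Cx}^2+\sum_kx^TM_k\Sigma M_kx .
\]

\begin{lemma}\label{lem:point}
If \eqref{eq:ineq} holds, then for all $x\in\R^n$ and $u,v\in\R^m$,
\begin{align}
2x^T\Sigma A_ux&\le(\norm u^2-\beta)\,x^T\Sigma x-\psi(x),\label{eq:pointQ}\\
2x^T\Sigma^{-1}(A_ux+Bv)&\le(\norm u^2-\beta)\,x^T\Sigma^{-1}x+\norm v^2.\label{eq:pointP}
\end{align}
\end{lemma}
\begin{proof}
We have $2u_kx^T\Sigma N_kx\le u_k^2x^T\Sigma x+x^TN_k^T\Sigma N_kx$. Summing over $k$ and using \eqref{eq:ineqQ} gives \eqref{eq:pointQ}. For $p=\Sigma^{-1}x$, we have $2p^TAx=p^T(A\Sigma+\Sigma A^T)p$ and
\[
2u_kp^TN_kx\le u_k^2x^T\Sigma^{-1}x+p^TN_k\Sigma N_k^Tp,\qquad2p^TBv\le\norm v^2+p^TBB^Tp .
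\]
Now \eqref{eq:pointP} follows from \eqref{eq:ineqP}.
\end{proof}

\begin{proposition}\label{prop:err}
If \eqref{eq:ineq} holds, then the truncation \eqref{eq:trunc} and the signals \eqref{eq:xi} satisfy, for every $u\in L^2$,
\begin{align}
\norm{y-\hat y}_{L^2}&\le2\tau_r\Gamma_\beta(u),\label{eq:errBT}\\
\norm\xi_{L^\infty}\norm w_{L^2}&\le\Gamma_\beta(u).\label{eq:xiw}
\end{align}
\end{proposition}
\begin{proof}
Let $E(t)=\int_0^t\norm u^2$. All truncations satisfy \eqref{eq:ineq}, so by the triangle inequality it suffices to prove \eqref{eq:errBT} for $r=n-1$. Let $\bar x=[\hat x^T,0]^T$, $x_\pm=x\pm\bar x$, and $\rho=e_n^T(A_u\bar x+Bu)$. Then
\[
\dot x_-=A_ux_-+\rho e_n,\qquad\dot x_+=A_ux_++2Bu-\rho e_n .
\]
Set $\theta=\sigma_n^{-2}x_-^T\Sigma x_-+x_+^T\Sigma^{-1}x_+$. The vectors $x_+$ and $x_-$ have the same last entry, so the terms containing $\rho$ cancel in $\dot\theta$. Lemma~\ref{lem:point} yields
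\begin{equation}\label{eq:theta}
\dot\theta\le(\norm u^2-\beta)\theta+4\norm u^2-\sigma_n^{-2}\psi(x_-),\qquad\theta(0)=0 .
\end{equation}
Since $M_k$ is symmetric, $y_k-\hat y_k=c_k^Tx_-+x_+^TM_kx_-$. The Cauchy--Schwarz inequality gives
\[
\norm{y-\hat y}^2\le(1+x_+^T\Sigma^{-1}x_+)\psi(x_-)\le(1+\theta)\psi(x_-).
\]
We multiply \eqref{eq:theta} by $1+\theta$ and integrate. As $\int_0^T(1+\theta)\dot\theta\,dt\ge0$, we obtain
\begin{equation}\label{eq:int}
\sigma_n^{-2}\int_0^T\norm{y-\hat y}^2dt\le\int_0^T(1+\theta)\bigl[(4+\theta)\norm u^2-\beta\theta\bigr]dt .
\end{equation}
By \eqref{eq:theta} and Gronwall's lemma, $\theta\le4(e^{E(t)}-1)$. Hence the right-hand side of \eqref{eq:int} is at most
\[
\int_0^E(4e^s-3)\,4e^s\,ds=4\Gamma_0(u)^2 .
\]
If $\norm{u(t)}^2\le\beta/2$, its integrand is at most $(1+\theta)(4-\theta)\norm u^2\le\frac{25}4\norm u^2$. This proves \eqref{eq:errBT} in both cases.

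For \eqref{eq:xiw}, let $r$ be arbitrary and $\vartheta=\hat x^T\Sigma_1^{-1}\hat x$, so that $\norm\xi^2=1+\vartheta$. Applying \eqref{eq:pointP} to the truncation gives $\dot\vartheta\le(\norm u^2-\beta)\vartheta+\norm u^2$. Thus $\norm{\xi(t)}^2\le e^{E(t)}$ and $\norm w_{L^2}^2\le e^E-1$, and we note that $e^E(e^E-1)\le\Gamma_0(u)^2$. If $\norm{u(t)}^2\le\beta/2$, then $\dot\vartheta\le\norm u^2(1-\vartheta)$. In this case $\norm\xi^2\le2$ and $\norm w_{L^2}^2\le2\norm u_{L^2}^2$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:err} also bounds the error of the method in \cite{FGP} with the pair $(P,Q^S)$. For the mixed Gramian $Q^M$ with all parameters equal to $\phi\in(0,1]$, inequality \eqref{eq:pointQ} holds with $\norm{u/\phi}^2$ in place of $\norm u^2$. The proof then gives \eqref{eq:errBT} with $\Gamma_0(u/\phi)$. No such bound holds for $Q^A$, which is the case $\phi=0$. For $A=-I_2$, $B=C^T=e_1$, $N=e_2e_1^T-e_1e_2^T$, and $M=0$, the matrix $Q^A$ has rank one. The truncation of order one is linear, whereas the input-output map of the system is not.
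\end{remark}

\section{Balanced truncation of BPH systems}\label{sec:main}
We first construct a Hamiltonian for the truncation. This is the step that needs the matrices $K_k$.

\begin{lemma}\label{lem:H}
Let a BPH system satisfy \eqref{eq:stab} and $\sigma_r>\sigma_{r+1}>0$, and let $\varepsilon=2.9\,\tau_r$. Then $\hat A$ is stable, and there is $\hat H>0$ such that
\begin{equation}\label{eq:ric}
\Delta^T\Delta<2\varepsilon Z,\qquad\text{where}\quad\Delta=\hat\bC-\hat\bB^T\hat H,\quad Z=-(\hat A^T\hat H+\hat H\hat A).
\end{equation}
Moreover, $\hat\bG(s)=\hat\bC(sI-\hat A)^{-1}\hat\bB$ satisfies $\norm{\hat\bG}_{\mathcal H_\infty}+\varepsilon\le2.9\,\tau_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:mean}--\eqref{eq:Q},
\[
A\Sigma+\Sigma A^T+\bB\bB^T\le0,\qquad A^T\Sigma+\Sigma A+\tfrac12\bC^T\bC\le0 .
\]
Theorem~\ref{thm:lin} therefore applies to $(A,\bB,\bC/\sqrt2)$. It shows that $\hat A$ is stable and that $\bG(s)=\bC(sI-A)^{-1}\bB$ satisfies
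\[
\norm{\bG-\bG_r}_{\mathcal H_\infty}\le2\sqrt2\,\tau_r<\varepsilon,\qquad\norm{\bG_r}_{\mathcal H_\infty}\le2\sqrt2\,(\tau_0-\tau_r).
\]
For imaginary $s$ and $F=(sI-A)^{-1}\bB$, the identity $\bC=\bB^TH$ gives
\[
\bG(s)+\bG(s)^*=-F^*(A^TH+HA)F\ge0 .
\]
Hence $\bG_r+\bG_r^*+2\varepsilon I>0$ on the imaginary axis. Because $\Sigma$ is diagonal, $\hat\bG$ is the principal submatrix of $\bG_r$ that keeps the first $r+1$ ports in each of the $m$ blocks. So $\hat\bG$ inherits this inequality and the norm bound. Theorem~\ref{thm:kyp} gives a symmetric $\hat H$ with \eqref{eq:ric}. Since $Z>0$ and $\hat A$ is stable, $\hat H>0$.
\end{proof}

If $\Delta=0$, the truncation is already a BPH system. In general, we can either discard $\Delta$, or realize it through $r$ additional states that are coupled to $\hat x$ in the Hamiltonian. Algorithm~\ref{alg} returns both models.

\begin{algorithm}[ht]
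\caption{Balanced truncation for BPH systems}\label{alg}
\begin{algorithmic}[1]
\Require $A,B,N_k,H$ and $\beta\ge0$ with \eqref{eq:stab}, and an order $r$ with $\sigma_r>\sigma_{r+1}>0$
\Ensure BPH systems of orders $2r$ and $r$
\State Solve \eqref{eq:P} and \eqref{eq:Q}. Compute $\Sigma_1$, $\tau_r$, and the BT projection matrices $V,W$ by the square-root method \cite[Section 6]{FGP}.
\State Set $\hat A=W^TAV$, $\hat b_k=W^Tb_k$, $\hat N_k=W^TN_kV$, $\hat c_k=V^THb_k$, $\hat G_k=V^TN_k^THV$.
\State Set $\varepsilon=2.9\,\tau_r$ and solve the $r\times r$ Riccati inequality \eqref{eq:ric} for $\hat H$.
\State Compute a thin QR factorization $\Delta=UL$ with $U^TU=I_r$ and $L\in\R^{r\times r}$.
\State Choose $\omega>0$ so large that
\begin{equation}\label{eq:omega}
\norm{L\hat\bB}\le0.1\,\omega\tau_r,\qquad(I-\hat A/\omega)^TL^TL(I-\hat A/\omega)<2\varepsilon Z .
\end{equation}
\State Set
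\[
\tilde A=\begin{bmatrix}\hat A&0\\0&-\omega I_r\end{bmatrix},\quad
\tilde\bB=\begin{bmatrix}\hat\bB\\ \omega U^T\end{bmatrix},\quad
\tilde H=\begin{bmatrix}\hat H&L^T/\omega\\ L/\omega&\varepsilon I_r/\omega\end{bmatrix}.
\]
\State Partition $\tilde\bB=[\tilde b_1,F_1,\dots,\tilde b_m,F_m]$ with $F_k\in\R^{2r\times r}$, and set $\tilde N_k=[F_k\Sigma_1^{-1/2},\,0]\in\R^{2r\times2r}$.
\State \Return $(\tilde A,\tilde b_k,\tilde N_k,\tilde H)$ and $(\hat A,\hat b_k,\hat N_k,\hat H)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let a BPH system \eqref{eq:BPH} satisfy \eqref{eq:stab} for some $\beta\ge0$, and let $\sigma_r>\sigma_{r+1}>0$. Then Algorithm~\ref{alg} is well defined and returns stable BPH systems of orders $2r$ and $r$. For every $u\in L^2$,
\begin{enumerate}
\item[(a)] the output $\tilde y$ of the system of order $2r$ satisfies
\[
\norm{y-\tilde y}_{L^2}\le5\,\tau_r\,\Gamma_\beta(u),
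\]
\item[(b)] the output $\check y$ of the system of order $r$ satisfies
\[
\norm{y-\check y}_{L^2}\le14\sqrt{\tau_0\tau_r}\;\Gamma_\beta(u).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Step 3 is feasible by Lemma~\ref{lem:H}. Since $L^TL=\Delta^T\Delta<2\varepsilon Z$, the conditions \eqref{eq:omega} hold for all large $\omega$.

(a) The matrix $\tilde A$ is stable, and
\[
-(\tilde A^T\tilde H+\tilde H\tilde A)=\begin{bmatrix}Z&(I-\hat A/\omega)^TL^T\\ L(I-\hat A/\omega)&2\varepsilon I_r\end{bmatrix}.
\]
By \eqref{eq:omega} and a Schur complement, this matrix is positive definite. Hence $\tilde H>0$, and we have a stable BPH system.

Write its state as $\tilde x=[\hat x^T,z^T]^T$. By step 7, $\tilde b_k+\tilde N_k\tilde x=[\tilde b_k,F_k]\xi$. So the state equation is
\[
\dot{\hat x}=\hat A\hat x+\hat\bB w,\qquad\dot z=\omega(U^Tw-z),
\]
with $\xi$ and $w$ as in \eqref{eq:xi}. In particular, $z$ does not act on $\hat x$, which is exactly the state of \eqref{eq:port}. The filter $\omega/(s+\omega)$ has $\mathcal H_\infty$ norm one, so $\norm z_{L^2}\le\norm w_{L^2}$.

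The output is $\tilde y=(I_m\otimes\xi^T)\tilde\bB^T\tilde H\tilde x$, where
\begin{align*}
\tilde\bB^T\tilde H\tilde x&=\hat\bB^T\bigl(\hat H\hat x+L^Tz/\omega\bigr)+U(L\hat x+\varepsilon z)\\
&=\hat\bC\hat x+\bigl(\varepsilon U+\hat\bB^TL^T/\omega\bigr)z .
\end{align*}
The matrix in front of $z$ has norm at most $3\tau_r$. Using \eqref{eq:port} and \eqref{eq:xiw}, we get
\[
\norm{\tilde y-\hat y}_{L^2}\le3\tau_r\norm\xi_{L^\infty}\norm w_{L^2}\le3\tau_r\Gamma_\beta(u).
\]
Adding \eqref{eq:errBT} proves (a).

(b) Since $\hat H>0$ and $Z>0$, the system of order $r$ is a stable BPH system. Its state is again $\hat x$, and $\hat y-\check y=(I_m\otimes\xi^T)\Delta\hat x$. As $w\in L^2$ and $\hat A$ is stable, $d=\norm{\Delta\hat x}_{L^2}$ is finite. We have
\[
\frac d{dt}\hat x^T\hat H\hat x=-\hat x^TZ\hat x+2w^T(\hat\bC-\Delta)\hat x .
\]
Let $g=\norm{\hat\bG}_{\mathcal H_\infty}$. Integration and \eqref{eq:ric} give
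\[
d^2\le2\varepsilon\int_0^\infty\hat x^TZ\hat x\,dt\le4\varepsilon\norm w_{L^2}\bigl(g\norm w_{L^2}+d\bigr).
\]
Solving this quadratic inequality and using Lemma~\ref{lem:H}, we obtain
\[
d\le\bigl(2\varepsilon+2\sqrt{\varepsilon(\varepsilon+g)}\bigr)\norm w_{L^2}\le11.6\sqrt{\tau_0\tau_r}\,\norm w_{L^2}.
\]
The claim follows from \eqref{eq:errBT}, \eqref{eq:xiw}, and $\tau_r\le\tau_0$.
\end{proof}

\begin{remark}
The only large equations in Algorithm~\ref{alg} are two generalized Lyapunov equations, as in \cite{FGP}. The additional states are fast when $\tau_r$ is small. If only passivity is required, a state-dependent resistive feedthrough can replace them. Indeed, \eqref{eq:ric} implies
\[
\frac d{dt}\,\frac12\hat x^T\hat H\hat x\le w^T\hat\bC\hat x+\varepsilon\norm w^2=u^T\bigl(\hat y+\varepsilon\norm\xi^2u\bigr).
\]
Thus the truncation with output $\hat y+\varepsilon\norm\xi^2u$ is passive and has order $r$. By Proposition~\ref{prop:err}, it satisfies the bound in (a). It is, however, not of the form \eqref{eq:BPH}.
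\end{remark}

\section{Examples and lower bounds}\label{sec:ex}
We now show that neither the additional states nor the additional term in \eqref{eq:Q} can be removed. The lower bounds apply regardless of how the reduced model is constructed.

\subsection{The order $2r$ is needed}
\begin{theorem}\label{thm:2r}
Let $r\ge1$, $0\le\beta\le1$, and $0<\delta\le1/4$. There is a BPH system with $n=m=2r$ and $N_k=0$ that satisfies \eqref{eq:stab} and
\[
\sigma_r>\sigma_{r+1}>0,\qquad\tau_0\le4r,\qquad\tau_r\le2r\delta^2,
\]
such that the output $\tilde y$ of every BPH system of order less than $2r$ satisfies
\[
\sup_{u\ne0}\frac{\norm{y-\tilde y}_{L^2}}{\norm u_{L^2}}\ge\frac\delta3\ge\frac{\sqrt{\tau_0\tau_r}}{9r}.
\]
This remains true if the amplitude and the energy of $u$ are restricted by arbitrarily small positive bounds.
\end{theorem}
\begin{proof}
Take $H=B=I_{2r}$ and
\[
A=\begin{bmatrix}-1&0\\ \delta^{-1}&-\delta^{-2}\end{bmatrix}\otimes I_r .
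\]
Then $A+A^T<0$, and $A+\frac\beta2I$ is stable. The transfer function is $T=T_1+T_2$ with
\[
T_1(s)=\frac1{s+1}\begin{bmatrix}1&0\\ \delta&0\end{bmatrix}\otimes I_r,\qquad
T_2(s)=\frac{\delta^2}{1+\delta^2s}\begin{bmatrix}0&0\\ -\frac{\delta s}{s+1}&1\end{bmatrix}\otimes I_r .
\]
The $\sigma_i$ are the Hankel singular values of $T(s-\beta/2)$. They are positive, since $B=C=I$. The function $T_1(s-\beta/2)$ has exactly $r$ nonzero Hankel singular values, all equal to $\sqrt{1+\delta^2}/(2-\beta)\in[\frac12,2]$. Moreover, $\norm{T_2(s)}\le2\delta^2$ for $\re s\ge-1/2$. So adding $T_2$ moves each singular value by at most $2\delta^2\le1/8$, which gives the claims on $\sigma_r$, $\tau_0$, and $\tau_r$.

Let $\kappa$ denote the supremum, and suppose that it is finite. Scale a bounded, compactly supported input to zero. On each finite time interval, the response of the reduced model, divided by the scaling factor, converges to the response of its linearization
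\[
\tilde T(s)=\tilde B^T\tilde H(sI-\tilde A)^{-1}\tilde B .
\]
Hence $\norm{T-\tilde T}_{\mathcal H_\infty}\le\kappa$. The matrix $\tilde B$ has $2r$ columns and fewer rows, so $\tilde Bv=0$ for a unit vector $v=[v_1^T,v_2^T]^T$. Then $\tilde Tv=0$ and $v^T\tilde T=0$. Evaluating at $s=0$ gives
\[
\norm{v_1}\le\norm{T(0)v}\le\kappa,\qquad\norm{v_1+\delta v_2}\le\norm{T(0)^Tv}\le\kappa .
\]
Therefore $1\le\norm{v_1}+\norm{v_2}\le3\kappa/\delta$. Finally, $\sqrt{\tau_0\tau_r}\le3r\delta$.
\end{proof}

\subsection{The skew-symmetric part is needed}
In the second example, the bilinear term conserves energy. Then $M=0$, and $P$ and $Q^S$ are the classical Gramians of a bilinear system.

\begin{theorem}\label{thm:skew}
For every sufficiently large integer $\ell$, there is a single-input BPH system of order $\ell+1$ which, for each $\beta\in[0,\frac12]$, satisfies \eqref{eq:stab} and
\[
\tau_0^S\le7,\qquad\tau_3^S\le e^{-\ell/6},
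\]
and which has the following properties. Let $\tilde y$ be the output of a BPH model of order $\tilde r$.
\begin{enumerate}
\item[(a)] If the model is stable and $\norm{y-\tilde y}_{L^2}\le\kappa\norm u_{L^2}$ for all $u\in L^2$ with $|u|\le1/2$, then
\[
\kappa\ge\tfrac49(6\ell)^{-8\tilde r}-2^{-\ell}.
\]
\item[(b)] If $\norm{y-\tilde y}_{L^2}\le\kappa\Gamma_0(u)$ for all $u\in L^2$, and if $\ell\ge\ell_0$, then $\kappa\ge\ell^{-\nu}$. Here $\nu$ and $\ell_0$ depend only on $\tilde r$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Let $\delta=\ell^{-2}$. Let $\Omega\in\R^{\ell\times\ell}$ have entries $\frac12$ on the subdiagonal, $-\frac12$ on the superdiagonal, and zeros elsewhere. It is skew-symmetric with $\norm\Omega\le1$. Define polynomials by $p_0=1$, $p_1=2s$, and $p_{j+1}=2sp_j+p_{j-1}$. By induction, $p_j(0)\in\{0,1\}$, $0\le p_j'(0)\le j+1$, and $p_j(\Omega)e_1=e_{j+1}$ for $j<\ell$.

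Define $q\in\R^\ell$ by $q_{j+1}=\delta p_j'(0)$. Then $\norm q\le\delta\ell^{3/2}\le1$. By linearity, $q^Tp(\Omega)e_1=\delta p'(0)$ for every polynomial $p$ of degree less than $\ell$, that is,
\begin{equation}\label{eq:mom}
q^T\Omega e_1=\delta,\qquad q^T\Omega^je_1=0\quad\text{for }0\le j<\ell,\ j\ne1 .
\end{equation}
We take $H=I$ and
\[
A=-2I+\begin{bmatrix}0&q^T\\e_1&0\end{bmatrix},\qquad N=\begin{bmatrix}0&0\\0&\Omega\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Since $A+A^T\le-2I$, this is a BPH system, and its output is $y=b^Tx$. We compare it with the bilinear system of order three in which $(\Omega,e_1,q)$ is replaced by $(e_2e_1^T,e_1,\delta e_2)$ in $\R^2$, again with output $b^Tx$. The comparison system satisfies \eqref{eq:mom} for all $j$.

\emph{Singular values.} In both systems, $\norm{e^{(A+\beta I/2)t}}\le e^{-3t/4}$ and $\norm N\le1$. Hence \eqref{eq:stab} holds, and the terms of the Volterra expansions $P=\sum_{i\ge1}P_i$ and $Q^S=\sum_{i\ge1}Q_i^S$ have norm at most $(2/3)^i$; see \cite[Sections 3 and 4]{FGP}. In particular, $\sigma_1^S\le2$.

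Factor $P_j=\mathcal R_j\mathcal R_j^*$ and $Q_i^S=\mathcal O_i^*\mathcal O_i$, where $\mathcal R_j$ and $\mathcal O_i^*$ are the integral operators given by the $j$th reachability and the $i$th observability kernel. The $\sigma_i^S$ are the singular values of the block operator $(\mathcal O_i\mathcal R_j)_{i,j\ge1}$. The kernel of the block $(i,j)$ is a product of $b^T$, matrix exponentials, $i+j-2$ factors $N$, and $b$. Expanding the exponentials shows that it depends on $(\Omega,e_1,q)$ only through the numbers $q^T\Omega^he_1$ with $h\le i+j-2$.

By \eqref{eq:mom}, the blocks of the two systems agree for $i+j\le\ell+1$. Hence the two operators differ in norm by at most
\[
\Bigl(\sum_{i+j\ge\ell+2}4(2/3)^{i+j}\Bigr)^{1/2}=O\bigl(\sqrt\ell\,(2/3)^{\ell/2}\bigr).
\]
The operator of the comparison system has rank at most three, so this quantity bounds $\sigma_4^S$. Since $\sqrt{2/3}<e^{-1/5}$, we get $\tau_3^S\le\ell\sigma_4^S\le e^{-\ell/6}$ and $\tau_0^S\le7$ for large $\ell$.

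\emph{Constant inputs.} For $u\equiv a\ne0$, let $Y$ and $\tilde Y$ be the Laplace transforms of $y/a$ and $\tilde y/a$, and let $Y^0$ be the analogous function for the comparison system. All three are rational, and
\[
sY(s)=\frac1{s+2-q^T((s+2)I-a\Omega)^{-1}e_1},\qquad sY^0(s)=\frac1{s+2-\delta a/(s+2)^2}.
\]
If $\re s\ge0$ and $|a|\le|s+2|/2$, both denominators have modulus at least one. By \eqref{eq:mom} and the Neumann series, they differ by at most $2^{-\ell}$. For such $s$ and $a$, we therefore have
\begin{equation}\label{eq:YY}
|sY(s)-sY^0(s)|\le2^{-\ell}.
\end{equation}

\emph{Proof of (a).} Let $\chi(a)=\det(\tilde A+a\tilde N)$. If $\chi(a)\ne0$, the model has the equilibrium $x_a=-a(\tilde A+a\tilde N)^{-1}\tilde b$. By \eqref{eq:balance}, its output there is $a\pi(a)$, where
\[
\pi(a)=a^{-2}x_a^T\tilde H\tilde R\tilde Hx_a=p(a)/\chi(a)^2 .
\]
Here $p$ is a polynomial of degree at most $2\tilde r-2$ that is nonnegative on $\R$.

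Since $\tilde A$ is stable, for all but finitely many $a$ the eigenvalues of $\tilde A+a\tilde N$ satisfy $\lambda_i+\lambda_j\ne0$ for all $i,j$. For such $a$, the function $\tilde y(t)/a-\pi(a)$ is an exponential polynomial with nonzero exponents, so $s\tilde Y(s)\to\pi(a)$ as $s\to0$.

Now let $0<|a|\le1/2$. Switching the input off at time $T$, we get $\int_0^T|y-\tilde y|\,dt\le\kappa|a|T$ for all $T$. Thus $|sY(s)-s\tilde Y(s)|\le\kappa$ for $s>0$. Letting $s\to0$ and using \eqref{eq:YY}, we obtain
\[
\Bigl|\pi(a)-\frac4{8-\delta a}\Bigr|\le\kappa+2^{-\ell}
\]
for all but finitely many $a$ in $I_0=[-\frac12,\frac12]$.

Scale $\chi$ and $p$ so that $\max_{I_0}|\chi|=1$. The polynomial $f=(8-\delta a)p-4\chi^2$ has degree at most $2\tilde r$. It satisfies $|f|\le9(\kappa+2^{-\ell})$ on $I_0$. Because $p\ge0$, it also satisfies $|f|\ge4\chi^2$ on $I_1=[8/\delta,8/\delta+1]$. By the extremal property of the Chebyshev polynomials, the maximum moduli on $I_0$ and $I_1$ of a polynomial of degree $j$ differ by at most the factor $(36/\delta)^j=(6\ell)^{2j}$. We apply this to $\chi^2$ and to $f$:
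\[
4(6\ell)^{-4\tilde r}\le4\max_{I_1}\chi^2\le\max_{I_1}|f|\le9(6\ell)^{4\tilde r}(\kappa+2^{-\ell}).
\]

\emph{Proof of (b).} Take $a=-125\ell^2$. Then
\[
Y^0(s)=\frac{(s+2)^2}{s\bigl((s+2)^3+125\bigr)}
\]
does not depend on $\ell$. Its rightmost poles are simple, nonreal, and have real part $1/2$. Hence the inverse Laplace transform $h$ of $Y^0(s)/s^2$ satisfies $h(t_0)<0$ for some $t_0>0$.

Let $\mathcal Y$ be the set of Laplace transforms of the responses to $u\equiv1$ of all single-input BPH systems of order $\tilde r$. Dividing the state by $a$ and replacing $\tilde N$ by $a\tilde N$ shows that $\tilde Y\in\mathcal Y$. For $\rho\ge1$, define
\[
\mu(\rho)=\inf_{X\in\mathcal Y}\ \sup_{\re s\ge\rho}|X(s)-Y^0(s)|.
\]
Under a constant input, the entries of $1$, $x$, and $xx^T$ satisfy a linear differential equation. So each $X\in\mathcal Y$ is a quotient of polynomials in $s$ and in the entries of the system matrices. By the Tarski--Seidenberg theorem, $\mu$ is a semialgebraic function \cite[Chapter 2]{BCR}.

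This function is positive. Indeed, by \eqref{eq:balance}, the inverse Laplace transform of $X(s)/s^2$ is nonnegative for $X\in\mathcal Y$. The inversion formula on the line $\re s=\rho$ therefore gives $|h(t_0)|\le\mu(\rho)e^{\rho t_0}/(2\rho)$. A semialgebraic function on a half-line grows at most polynomially \cite[Proposition 2.6.1]{BCR}. Applying this to $1/\mu$, we get $\mu(\rho)\ge\rho^{-\nu'}$ for all $\rho\ge\rho_0$, where $\nu'$ and $\rho_0$ depend only on $\tilde r$.

On the other hand, $\Gamma_0(u)\le\sqrt2\,e^E$, so $\norm{y-\tilde y}_{L^2(0,T)}\le\sqrt2\,\kappa e^{a^2T}$ for $u\equiv a$. Splitting the Laplace integral into intervals of length $a^{-2}$ gives
\[
|Y(s)-\tilde Y(s)|\le\sqrt2\,\kappa a^{-2}\sum_{j\ge0}e^{-2j}e^{j+1}\le\kappa\qquad\text{for }\re s\ge2a^2 .
\]
With \eqref{eq:YY}, we conclude that $\kappa+2^{-\ell}\ge\mu(2a^2)\ge(2\cdot125^2\ell^4)^{-\nu'}$ for large $\ell$. This proves (b).
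\end{proof}

Theorem~\ref{thm:skew} excludes every analogue of Theorem~\ref{thm:main} with an order depending only on $r$ and a bound $c_r(\tau_0^S)^{1-\alpha}(\tau_r^S)^\alpha\Gamma_\beta(u)$, where $0<\alpha\le1$. The Gramians $Q^A$ and $Q^M$ with $|\phi_k|\le1$, and the truncated Gramians of \cite{FGP}, are dominated by $P$ and $Q^S$. Their singular values are no larger, so the conclusion covers them too.

The example also quantifies the cost of the structure. With $\eta=e^{-\ell/6}$ and $\beta=1/2$, Proposition~\ref{prop:err} gives an unstructured model of order at most three with error $4\eta\norm u_{L^2}$ for $|u|\le1/2$. By (a), a stable BPH model of that accuracy has order at least $c\log(1/\eta)/\log\log(1/\eta)$, with an absolute constant $c>0$.

\section{Conclusion}
We derived a structure-preserving balanced truncation method for BPH systems whose generalized Lyapunov operator is stable. It uses one additional term in the observability equation and one Riccati inequality of reduced size. Given a gap in the singular values, the error at order $2r$ is bounded by a constant multiple of the sum of the neglected singular values, times a function of the input alone. The bound holds for all inputs of finite energy, and with shifted Gramians it is an $L^2$ gain bound for inputs of bounded amplitude. The examples show that the additional term is necessary, and that the order $2r$ cannot be lowered when the number of inputs is unrestricted.

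We have not determined the best order for a fixed number of inputs. Also, the new singular values depend on the given Hamiltonian and may decay more slowly than those of $(P,Q^S)$. Theorem~\ref{thm:skew} shows that some loss is unavoidable, but we do not claim that it is minimal for every system.

\begin{thebibliography}{99}
\bibitem{BH19} S.~Becker and C.~Hartmann, \emph{Infinite-dimensional bilinear and stochastic balanced truncation with error bounds}, arXiv:1806.05322, 2018.
\bibitem{BD11} P.~Benner and T.~Damm, \emph{Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems}, SIAM J. Control Optim., 49 (2011), pp.~686--711.
\bibitem{BGP22} P.~Benner, P.~Goyal, and I.~Pontes Duff, \emph{Gramians, energy functionals, and balanced truncation for linear dynamical systems with quadratic outputs}, IEEE Trans. Automat. Control, 67 (2022), pp.~886--893.
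\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BMS22} T.~Breiten, R.~Morandin, and P.~Schulze, \emph{Error bounds for port-Hamiltonian model and controller reduction based on system balancing}, Comput. Math. Appl., 116 (2022), pp.~100--115.
\bibitem{BU22} T.~Breiten and B.~Unger, \emph{Passivity preserving model reduction via spectral factorization}, Automatica, 142 (2022), 110368.
\bibitem{CBG16} S.~Chaturantabut, C.~Beattie, and S.~Gugercin, \emph{Structure-preserving model reduction for nonlinear port-Hamiltonian systems}, SIAM J. Sci. Comput., 38 (2016), pp.~B837--B865.
\bibitem{Damm08} T.~Damm, \emph{Direct methods and ADI-preconditioned Krylov subspace methods for generalized Lyapunov equations}, Numer. Linear Algebra Appl., 15 (2008), pp.~853--871.
\bibitem{FGP} H.~Fa{\ss}bender, S.~Gugercin, and T.~Peters, \emph{Bilinear quadratic output systems and balanced truncation}, Internat. J. Control, 99 (2026), pp.~3386--3408. Section numbers refer to arXiv:2507.03684.
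\bibitem{FGP2} H.~Fa{\ss}bender, S.~Gugercin, and T.~Peters, \emph{Bilinear systems with quadratic outputs: $\mathcal H_2$ analysis, optimality conditions for model reduction, and algorithmic solutions}, arXiv:2607.19507, 2026.
\bibitem{GS21} S.~Grivet-Talocia and L.~M.~Silveira, \emph{Post-processing methods for passivity enforcement}, in Model Order Reduction, Vol.~1, De Gruyter, 2021, pp.~139--180.
\bibitem{GO13} C.~Guiver and M.~R.~Opmeer, \emph{Error bounds in the gap metric for dissipative balanced approximations}, Linear Algebra Appl., 439 (2013), pp.~3659--3698.
\bibitem{MU23} V.~Mehrmann and B.~Unger, \emph{Control of port-Hamiltonian differential-algebraic systems and applications}, Acta Numer., 32 (2023), pp.~395--515.
\bibitem{Ran96} A.~Rantzer, \emph{On the Kalman--Yakubovich--Popov lemma}, Systems Control Lett., 28 (1996), pp.~7--10.
\bibitem{Red18} M.~Redmann, \emph{Type II balanced truncation for deterministic bilinear control systems}, SIAM J. Control Optim., 56 (2018), pp.~2593--2612.
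\bibitem{Red21} M.~Redmann, \emph{Bilinear systems---a new link to $\mathcal H_2$-norms, relations to stochastic systems, and further properties}, SIAM J. Control Optim., 59 (2021), pp.~2477--2497.
\bibitem{SR04} H.~Sandberg and A.~Rantzer, \emph{Balanced truncation of linear time-varying systems}, IEEE Trans. Automat. Control, 49 (2004), pp.~217--229.
\bibitem{SS23} A.~Sarkar and J.~M.~A.~Scherpen, \emph{Structure-preserving generalized balanced truncation for nonlinear port-Hamiltonian systems}, Systems Control Lett., 174 (2023), 105501.
\bibitem{ZDG} K.~Zhou, J.~C.~Doyle, and K.~Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.
\end{thebibliography}
\end{document}
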